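# Detecting treatment effect bias in small subgroups from imprecise observational estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial can be used to check whether the treatment effects found in an observational study are correct, up to a tolerance, in every patient subgroup. The kernel test of De Bartolomeis, Abad, Donhauser and Yang does this asymptotically, provided that the bias belongs to a chosen function class and the observational estimate has error $o(n^{-1/2})$, where $n$ is the trial size. We give a test that needs no function class, is valid in finite samples, and accepts any bound $\epsilon$ on that error. We then determine, up to constants and for every $\epsilon$, the smallest bias that any test can detect in an unknown union of strata. With $K$ strata and a subgroup of fixed mass, estimation costs nothing in order if and only if $n\epsilon^2\le K^{1-c}$ for some $c>0$. For small subgroups and larger errors we also find the exact constant: the detection boundary is an arc of a cycloid.

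## 1 Introduction

Observational studies describe patients whom trials rarely enrol, but their effect estimates may be confounded. When a trial of the same treatment exists, comparing the two can expose the problem. A useful comparison should forgive bias too small to matter (*tolerance*) and should notice bias confined to few patients (*granularity*).

De Bartolomeis et al. [1] introduced a test with both properties. Their main theorem proves asymptotic validity under three conditions:

1. The position of the trial effect inside the tolerance band is described by a function in a user-chosen class $\mathcal G$.
2. A variance term is positive.
3. The band is estimated with $L^2$ error $O_P(m^{-1/2})$ from $m$ observational records, and $n/m\to0$.

Their experiments show that a misspecified $\mathcal G$ destroys validity. They also point out that the last condition may be unrealistic when the studies have similar sizes or the band is hard to learn.

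This raises the question of how accurate the observational estimate has to be. We make the following contributions.

- We construct a new test of the full null hypothesis of [1]. It is valid in finite samples given bounds on the estimation error and on a second moment (Theorem 3.1). In the setting of [1], all three conditions can be replaced by convergence at any known rate, however slow (Corollary 3.2).
- We find the minimax detection boundary as a function of the estimation error and the subgroup size, up to constants in general (Theorem 3.3) and with the exact constant for small subgroups and imprecise estimates (Theorem 3.4). The lower bounds cover all tests, including those that reuse the raw observational data.

## 2 Problem setting

We observe two independent i.i.d. samples of covariates $X\in\mathbb R^d$, treatments $T\in\{0,1\}$ and outcomes $Y\in\mathbb R$. The trial has $n$ patients with law $\mathbb P^{\rm rct}$, and the observational study has $m$ patients with law $\mathbb P^{\rm os}$. The trial assigns treatment independently of everything else with known probability $\rho\in(0,1)$. For $\diamond\in\{\mathrm{rct},\mathrm{os}\}$, let
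$$\tau^\diamond(x)=\mathbb E_{\mathbb P^\diamond}[Y\mid T=1,X=x]-\mathbb E_{\mathbb P^\diamond}[Y\mid T=0,X=x].$$
Unless stated otherwise, expectations refer to the trial, with the observational data held fixed.

### 2.1 Null hypothesis

Let $\tau_-\le\tau^{\rm os}\le\tau_+$ be bounded tolerance functions, such as $\tau^{\rm os}\pm\delta$ or sensitivity analysis bounds. Let $X^{\mathcal J}$ be the features that define subgroups. Following [1], we test
$$H_0:\quad \mathbb E[\tau_-(X)\mid X^{\mathcal J}]\le \mathbb E[\tau^{\rm rct}(X)\mid X^{\mathcal J}]\le \mathbb E[\tau_+(X)\mid X^{\mathcal J}]\quad\text{almost surely}.$$
We describe everything for the upper inequality. Changing signs gives a test of the lower one, and the *two-sided test* runs each at half the level.

**Strata and signals.** Fix a finite partition of the range of $X^{\mathcal J}$ into strata $A$, with unknown trial probabilities $q_A$. Let $\hat\tau_+$ be any estimate computed from the observational data. Define the signal, its stratum mean, and the excess bias of a stratum by
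$$W=Y\Big(\frac T\rho-\frac{1-T}{1-\rho}\Big)-\hat\tau_+(X),\qquad \theta_A=\mathbb E[W\mid A],\qquad \eta_A=\mathbb E[\tau^{\rm rct}(X)-\tau_+(X)\mid A].$$

**Assumption 2.1.** For given $\epsilon\ge0$ and $v>0$, we have $\|\hat\tau_+-\tau_+\|_{L^2(\mathbb P^{\rm rct})}\le\epsilon$, and $\mathbb E[W^2\mid A]\le v$ in every stratum.

### 2.2 Alternative hypothesis

We look for an unknown subgroup of mass $p$ that is visible at resolution $1/K$:
$$H_1(p,\Delta):\quad\text{the strata with } q_A\ge 1/K \text{ and } \eta_A\ge\Delta \text{ have total probability at least } p.$$
The other strata are unrestricted. They may lie anywhere inside the band, and so mask the subgroup in any average.

**Detection boundary.** Fix $v$, $\delta>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Take $\tau_\pm=\tau^{\rm os}\pm\delta$. An *instance* consists of the two laws and fixed functions $\hat\tau_\pm$ satisfying Assumption 2.1. A test may use both samples and $\hat\tau_\pm$. Let $\Delta^\star$ be the infimum of those $\Delta$ for which some test has level $\alpha$ over all instances in $H_0$ and power $1-\beta$ over all instances in $H_1(p,\Delta)$.

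When studying $\Delta^\star$, we assume that at least $K$ strata contain infinitely many covariate values, and that
$$K\to\infty,\qquad n/(K\log K)\to\infty. \tag{1}$$
The observational sample size $m$ is finite but otherwise arbitrary.

## 3 Methodology

We first turn $H_0$ into a statement about the stratum means. We then build an unbiased estimate of a smoothed count of the strata with positive mean, and state its guarantees.

### 3.1 Null hypothesis using stratum means

By randomization, $\theta_A-\eta_A=\mathbb E[\tau_+(X)-\hat\tau_+(X)\mid A]$. Jensen's inequality and Assumption 2.1 give
$$\sum_Aq_A(\theta_A-\eta_A)^2\le\epsilon^2. \tag{2}$$
Under $H_0$ every $\eta_A\le0$, and therefore
$$\sum_Aq_A\mathbb 1\{\theta_A>x\}\le\epsilon^2/x^2\qquad\text{for all }x>0. \tag{3}$$
This holds wherever the trial effect sits inside the band, so no class $\mathcal G$ is needed.

### 3.2 Test statistic

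Call a distribution function $F$ a *profile of bandwidth $\omega$* if its characteristic function vanishes outside $[-\omega,\omega]$. Such an $F$ is infinitely differentiable. Choose a profile, numbers $x_0,\lambda>0$, and an integer $r\ge1$.

Within each stratum, split the trial patients in order of their indices into groups of size $r$, and discard the remainder. For each group $g$, draw an independent $N_g\sim\mathrm{Poisson}(\lambda)$. If some $N_g>r$, do not reject. Otherwise, with $W_{g,1},\dots,W_{g,r}$ the signals in group $g$, compute
$$U_g=\sum_{j=0}^{N_g}\frac{F^{(j)}(0)}{\lambda^j}\sum_{1\le i_1<\dots<i_j\le N_g}W_{g,i_1}\cdots W_{g,i_j},\qquad S=\frac rn\sum_gU_g .$$
Set $\sigma^2=v/\lambda$ and
$$s=\frac{\omega\sigma}{\pi}e^{\omega^2\sigma^2/2}\sqrt{\frac rn},\qquad t_\alpha=F(x_0)+\frac{2\epsilon^2}{\alpha x_0^2}+s\sqrt{\frac2\alpha}.$$
The test rejects when $S>t_\alpha$.

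**Why terms of all orders?** We show below that $U_g$ is unbiased for $F(\theta_A)$, whatever the outcome distribution. Since $F\ge0$, strata inside the band cannot cancel the contribution of those outside it.

**Choice of profile.** We want $F$ to be tiny on the negative axis and to rise as fast as its bandwidth allows. For a parameter $L$, our main choice is
$$F(x)=\frac{\int_{-\infty}^xG^4}{\int_{-\infty}^{\infty}G^4},\qquad G(x)=\int_0^1\cos\Big(\frac{\omega xt}{4}-\frac L{4\pi}\log\frac{1+t}{1-t}\Big)dt,\qquad x_0=\frac{8\pi}{\omega L}. \tag{4}$$
Up to scaling, $xG(x)$ is the classical regular Coulomb wave function. We prove the properties we need directly.

### 3.3 Theoretical guarantees

**Theorem 3.1 (Validity of the test).** *Under $H_0$, for all sample sizes, feature sets, tolerance functions, partitions and tuning parameters,*
$$\mathbb P(\text{reject})\le\alpha+\mathbb P(\text{Assumption 2.1 fails}).$$

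The proof is in Appendix A.1. Its consequence for the setting of [1] is proved in Appendix A.2.

**Corollary 3.2.** *Suppose that $Y$ and $\tau_\pm$ are bounded by a known constant. Suppose also that $\mathbb P(\|\hat\tau_\pm-\tau_\pm\|_{L^2(\mathbb P^{\rm rct})}>\epsilon_n)\to0$ for a known positive sequence $\epsilon_n\to0$. Then the two-sided test can be tuned to have asymptotic level $\alpha$ under $H_0$ and power tending to one against every fixed violation of $H_0$.*

**Discussion of assumptions.** The rate condition of [1] implies ours with $\epsilon_n=n^{-1/2}$. We need no class $\mathcal G$, no lower bound on a variance, and no relation between $n$ and $m$.

**Power of the test.** Validity for large $\epsilon$ could also be obtained by crudely raising a threshold. The substantive question is how little power must be given up. Define
$$\omega_\star=\sqrt{\frac{n\log K}{vK}},\qquad \ell=\log\frac1p,\qquad L_\star=\log\frac1{(\omega_\star\epsilon)^2},$$
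with $L_\star=\infty$ when $\epsilon=0$.

**Theorem 3.3 (Minimax rate).** *Assume (1), and let $p\in[1/K,1/4]$ and $\epsilon\ge0$ vary arbitrarily with $n$. For all large $n$,*
$$\Delta^\star\asymp\frac{\epsilon}{\sqrt p}+\frac{\ell^2}{\omega_\star\Lambda},\qquad \Lambda=\max\{\ell,\min(L_\star,\log K)\},$$
*with constants depending only on $\alpha$ and $\beta$.*

For fixed $p$, this gives a necessary and sufficient replacement for the rate condition of [1]. With a known band, the boundary has order $\sqrt{vK/n}\,(\log K)^{-3/2}$. An estimated band achieves the same order if and only if, for some $c>0$ and all large $n$,
$$n\epsilon^2\le K^{1-c}.$$
By comparison, the condition in [1] forces $n\epsilon^2\to0$. For example, if $m\asymp n$ and $\epsilon=m^{-a}$ with $0<a\le1/2$, estimation costs nothing in order whenever $K\ge n^{1-2a+c}$.

The boundary is not simply the known-band boundary plus $\epsilon$. Take $p$ fixed and $\epsilon=\sqrt{vK/n}\,(\log K)^{-10}$. This error is negligible next to the known-band boundary, yet it multiplies $\Delta^\star$ by order $\log K/\log\log K$.

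To state the exact constant, define $\operatorname{cyc}:[0,1]\to[0,2/\pi]$ by
$$\operatorname{cyc}\Big(\frac{\vartheta+\sin\vartheta}{\pi}\Big)=\frac{1-\cos\vartheta}{\pi},\qquad 0\le\vartheta\le\pi .$$
Its graph is an arc of a cycloid.

**Theorem 3.4 (Exact boundary).** *Assume (1). Suppose that $\ell\to\infty$, $L_\star\to\infty$, $\limsup\ell/L_\star<1$, and $L_\star/\log K\to\gamma\in[0,1/2)$. Then*
$$\frac{1-o(1)}{\sqrt{1+\gamma}}\le\frac{\Delta^\star}{(L_\star/\omega_\star)\operatorname{cyc}(\ell/L_\star)}\le\frac{1+o(1)}{\sqrt{1-2\gamma}} .$$
*In particular, if $\gamma=0$, that is, if $n\epsilon^2=K^{1-o(1)}$, then*
$$\Delta^\star=(1+o(1))\,\frac{L_\star}{\omega_\star}\operatorname{cyc}\Big(\frac{\ell}{L_\star}\Big).$$
*The upper bound is obtained with profile (4), tuned without knowledge of $p$ or $\Delta$.*

If $\gamma=0$ and $\ell=o(L_\star)$, the boundary simplifies to $\pi\ell^2/(8\omega_\star L_\star)$. The upper bounds in both theorems are proved in Appendix A.2 and hold for arbitrary tolerance functions. The lower bounds are proved in Appendix A.3.

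### 3.4 Benchmarking the observational study

The decision rule of [1] compares a lower confidence bound for $\tilde\delta=\|\tau^{\rm os}-\tau^{\rm rct}\|_{L^\infty(\mathbb P^{\rm rct})}$ with a clinically critical value. To obtain such a bound, run the two-sided test with $\hat\tau_\pm=\hat\tau^{\rm os}\pm\delta$, and let $\hat\delta_{\rm LB}$ be the infimum of the tolerances that are not rejected.

The null holds at $\delta=\tilde\delta$. If Assumption 2.1 holds on both sides at that tolerance, Theorem 3.1 gives $\mathbb P(\hat\delta_{\rm LB}\le\tilde\delta)\ge1-\alpha$ at every sample size.

## 4 Related work

**Tests for benchmarking.** The hypothesis and the benchmarking strategy are due to [1], which builds on the kernel test without tolerance of Hussain et al. [2]. Cui and Yang [3] compare an observational estimate with a trial over a partition. Their level guarantees require a uniform error of smaller order than $n^{-1/2}$. Sun and Dubey [4] test exact equality of regression functions with a Neyman-orthogonal kernel statistic. They allow slower rates by using an accurate estimate of a second nuisance function, which we do not assume.

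**Tests of inequalities.** Multiscale tests of conditional moment inequalities were developed by Chetverikov [5] and Armstrong and Chan [6]. Juditsky and Nemirovski [7] and Blanchard et al. [8] showed that testing a sign constraint can be nearly as hard as estimation.

The closest result to Theorem 3.3 is by Carpentier et al. [9]. They estimate the smallest of $K$ Gaussian means when a fraction $p\le1/2$ attain it, and find the rate $\log^2(1/p)/\log^{3/2}K$. Our rate at $\epsilon=0$ is the testing counterpart of theirs, and we do not claim that order as new. To our knowledge, the dependence on $\epsilon$ and the exact boundary are new, even for Gaussian means.

**Techniques.** Several ingredients are borrowed:

- Unbiased estimation of trigonometric approximations appears in [10, 11], and priors obtained by duality appear in [10].
- The product in Appendix A.1 is the Poisson estimator used in Monte Carlo simulation [12].
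- Extremal problems for entire functions on two rays are classical; see [13].
- Treating an error bound as the only information about a nuisance follows [14].
- Hiding information behind an irregular propensity score goes back to [15].

## 5 Limitations and future work

The user must supply $\epsilon$ and $v$. Our optimality results concern unions of strata and a fixed positive tolerance. We do not claim that a fine partition beats the kernel test against broad, smooth violations when the conditions of [1] hold. We report no experiments, and the Chebyshev calibration will be conservative in small trials.

We have not found the exact constant when $\gamma>0$ or when $p$ is fixed. The constant in Theorem 3.4 refers to the second-moment model of Assumption 2.1. For bounded outcomes we prove only the order.

# Appendices

## A Methodology

Throughout, $c$ and $C$ denote positive constants that may depend on $\alpha,\beta$ and on parameters declared fixed in the statement being proved. We write $\operatorname{sinc}z=\sin(z)/z$.

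### A.1 Proof of Theorem 3.1

Condition on observational data for which Assumption 2.1 holds. Let $\mathcal L$ record the stratum of every trial patient, and let $n_A$ be the stratum counts. Given $\mathcal L$, the groups are independent. The signals in a group from $A$ are i.i.d. with mean $\theta_A$ and second moment at most $v$.

Extend each group by fictitious independent copies, so that $S$ is defined for all Poisson draws. The actual test rejects exactly when $S>t_\alpha$ and every $N_g\le r$.

**Step 1: controlling one group.** Let $\hat f(\xi)=\int e^{-i\xi x}dF(x)$, so that $|\hat f|\le1$. Fourier inversion gives
$$F(x)=F(0)+\frac1{2\pi}\int_{-\omega}^\omega\hat f(\xi)\frac{e^{i\xi x}-1}{i\xi}\,d\xi .$$
Put $\Pi(\xi)=\prod_{j\le N_g}(1+i\xi W_{g,j}/\lambda)$. Expanding the product shows that $U_g$ equals the right-hand side above with $e^{i\xi x}$ replaced by $\Pi(\xi)$.

The Poisson generating function yields
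$$\mathbb E[\Pi(\xi)\mid\mathcal L]=e^{i\xi\theta_A},\qquad \mathbb E[|\Pi(\xi)|^2\mid\mathcal L]=e^{\xi^2\mathbb E[W^2\mid A]/\lambda}\le e^{\xi^2\sigma^2}.$$
Thus, for $|\xi|\le\omega$, the conditional variance of $\Pi(\xi)$ is at most $e^{\xi^2\sigma^2}-1\le\xi^2\sigma^2e^{\omega^2\sigma^2}$. By Fubini's theorem and Minkowski's integral inequality, $U_g$ has conditional mean $F(\theta_A)$ and standard deviation at most $(\omega\sigma/\pi)e^{\omega^2\sigma^2/2}$.

There are at most $n/r$ groups, so
$$\mathbb E[S\mid\mathcal L]=\sum_A\frac{r\lfloor n_A/r\rfloor}{n}F(\theta_A),\qquad\operatorname{Var}(S\mid\mathcal L)\le s^2. \tag{5}$$
This step does not use $H_0$.

**Step 2: controlling $S$ under the null.** Since $F$ is a distribution function,
$$\mathbb E[S\mid\mathcal L]\le F(x_0)+\sum_A\frac{n_A}{n}\mathbb 1\{\theta_A>x_0\}.$$
By (3) and Markov's inequality, the last sum exceeds $2\epsilon^2/(\alpha x_0^2)$ with probability at most $\alpha/2$. By Chebyshev's inequality, $S-\mathbb E[S\mid\mathcal L]$ exceeds $s\sqrt{2/\alpha}$ with probability at most $\alpha/2$. Hence $\mathbb P(S>t_\alpha)\le\alpha$. Averaging over the observational data finishes the proof. ∎

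### A.2 Power of the test

**Preliminary step: tuning and the cycloid.** Under (1), set
$$\zeta=\Big(\frac{K\log K}{n}\Big)^{1/4},\qquad r=\Big\lfloor(1-\zeta)\frac nK\Big\rfloor,\qquad\lambda=(1-\zeta)r .$$
Then $\zeta\to0$, $\zeta^2r/\log K\to\infty$, and $\sigma^2\omega_\star^2\sim\log K$. For fixed $a\in(0,1)$,
$$\omega\le a\omega_\star\quad\Longrightarrow\quad s\le K^{-(1-a^2)/2+o(1)}. \tag{6}$$
In particular, $s\le K^{-1/3}$ eventually whenever $\omega\le\omega_\star/2$.

For $\omega,L>0$, define
$$b=\frac{2L}{\pi\omega},\qquad u(x)=\omega\int_0^x\sqrt{b/t-1}\,dt\quad(0\le x\le b).$$
The function $u$ is increasing and concave. Substituting $x=\frac b2(1-\cos\vartheta)$ gives $u(x)=\frac L\pi(\vartheta+\sin\vartheta)$.

Moreover, $u(x)/\sqrt x=\omega\int_0^1\sqrt{b/t-x}\,dt$ decreases continuously from $2\omega\sqrt b$ to $\frac\pi2\omega\sqrt b$. Hence, for $0\le y\le L$,
$$\frac{\pi y^2}{8\omega L}\le u^{-1}(y)=\frac L\omega\operatorname{cyc}\Big(\frac yL\Big)\le\frac{2y^2}{\pi\omega L}. \tag{7}$$
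The same calculation shows that $\operatorname{cyc}(t)/t^2$ extends to a positive continuous function on $[0,1]$, equal to $\pi/8$ at zero. So $t_n\sim t_n'$ implies $\operatorname{cyc}(t_n)\sim\operatorname{cyc}(t_n')$.

**Lemma A.1.** *Suppose that Assumption 2.1 and $H_1(p,\Delta)$ hold. If, for some $x$ and some $M>0$,*
$$\Delta\ge x+\epsilon\sqrt{2/p}\qquad\text{and}\qquad pF(x)\ge5(1+M)t_\alpha,$$
*then the test rejects with probability at least $1-M^{-2}-o(1)$, uniformly over instances.*

*Proof.* Call a stratum *active* if $q_A\ge1/K$ and $\theta_A\ge x$. By (2), the strata with $|\theta_A-\eta_A|>\epsilon\sqrt{2/p}$ have mass at most $p/2$. The active strata therefore have mass at least $p/2$.

By Chernoff's bound, all active strata satisfy $n_A\ge(1-\zeta)nq_A\ge r$, except with probability $Ke^{-\zeta^2n/(2K)}=o(1)$. On that event $r\lfloor n_A/r\rfloor\ge n_A/2$ for each of them. For large $n$, (5) then gives
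$$\mathbb E[S\mid\mathcal L]\ge pF(x)/5\ge(1+M)t_\alpha .$$
Since $s\le t_\alpha$, Chebyshev's inequality bounds the conditional probability of $S\le t_\alpha$ by $M^{-2}$. Finally, some $N_g$ exceeds $r$ with probability at most $(n/r)e^{-\zeta^2r/2}=o(1)$. ∎

**Lemma A.2.** *For $L\ge12$, the function $F$ in (4) is a profile of bandwidth $\omega$. If $(\omega\epsilon)^2\le e^{-L}$ and $s\le e^{-L}$, then*
$$F(u^{-1}(y))\ge c\,e^yy^{-8}\,t_\alpha\qquad\text{for }12\le y\le L .$$

*Proof.* Put $k=\omega/4$. Then $x_0=1/(k^2b)\le b$, and
$$G(x)=\frac12\int_{-1}^1e^{ikxt}\phi(t)\,dt,\qquad \phi(t)=\Big(\frac{1-t}{1+t}\Big)^{ikb/2}.$$

**Step 1: normalization.** We have $|G|\le1$, and Plancherel's identity gives $\int G^2=\pi/k$. Thus $G^4$ is integrable with spectrum in $[-4k,4k]$, which proves the first claim.

The beta integral gives
$$G(0)=|\Gamma(1+ikb/2)|^2=\frac{L/4}{\sinh(L/4)}\ge\frac L2e^{-L/4}.$$
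Write $g=G/G(0)$ and $Z=x_0^{-1}\int g^4$. Then $F(x)=(x_0Z)^{-1}\int_{-\infty}^xg^4$, and
$$Z\le\pi kb\,G(0)^{-4}\le8e^L/L^3. \tag{8}$$

**Step 2: a differential equation.** We have $((1-t^2)\phi)'=-(2t+ikb)\phi$. Integration by parts, with vanishing boundary terms, gives $x(G''+k^2G)=-2G'+k^2bG$. Therefore $z(x)=xg(x)$ satisfies
$$z''=k^2(b/x-1)z,\qquad z(0)=0,\qquad z'(0)=1 .$$

**Step 3: controlling the threshold.** For $t>0$, let $\tilde z(t)=-z(-t)$ and $Q(t)=k^2(1+b/t)$. Then $\tilde z''=-Q\tilde z$. The energy $\tilde z'^2+Q\tilde z^2$ tends to $1$ at zero and has derivative $Q'\tilde z^2\le0$.

It follows that $|\tilde z(t)|\le t$ and $\tilde z(t)^2\le1/Q(t)\le tx_0$. So $g(-t)^2\le\min(1,x_0/t)$, and $\int_{-\infty}^0g^4\le2x_0$.

On $[0,b]$, the function $z$ is convex as long as it is nonnegative. Its initial conditions therefore keep it nonnegative and convex on the whole interval. Hence $g$ is nondecreasing there and $g\ge1$.

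Since $z''\le g/x_0$ on $[0,b]$, we get $z(x_0)\le x_0+x_0g(x_0)/2$, which means $g(x_0)\le2$. Thus $F(x_0)\le18/Z$. The hypotheses and (8) give $\epsilon^2/x_0^2\le1/Z$ and $s\le1/Z$. Therefore $t_\alpha\le C/Z$.

**Step 4: controlling the growth.** On $(0,b)$ we have $z''=(u'/4)^2z$. The function $D=z'-u'z/4$ satisfies $D(0+)=1$ and
$$(De^{u/4})'=-\tfrac14u''ze^{u/4}\ge0 .$$
So $D>0$, and $ze^{-u/4}$ is increasing. Since $z(x_0)\ge x_0$,
$$g(t)\ge\frac{x_0}{t}e^{(u(t)-u(x_0))/4}\qquad(x_0\le t\le b).$$

Let $x=u^{-1}(y)$. By (7) and $y\ge12$, we have $2x_0\le x\le x_0y^2$. Also $u(x_0)\le2\omega\sqrt{bx_0}=8$.

For $t\in[x-x_0,x]$, concavity gives $u(t)\ge y-u(x_0)$, and hence $g(t)^4\ge y^{-8}e^{y-16}$. Integrating over this interval yields $F(x)\ge y^{-8}e^{y-16}/Z$. Together with Step 3, this proves the lemma. ∎

**Combining the lemmas.** Take $M=2/\sqrt\beta$, and let $y_p=\ell+8\log\ell+C_1$ with $C_1$ sufficiently large. For $p\le1/4$ we have $12\le y_p\le C\ell$, and $pe^{y_p}y_p^{-8}\ge e^{C_1}/(9+C_1)^8$ is as large as needed. If the hypotheses of Lemma A.2 hold and $y_p\le L$, the two lemmas give, for large $n$,
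$$\Delta^\star\le\frac L\omega\operatorname{cyc}\Big(\frac{y_p}L\Big)+\epsilon\sqrt{2/p}. \tag{9}$$

**Upper bound in Theorem 3.4.** Fix $0<a<\sqrt{1-2\gamma}$, and take $\omega=a\omega_\star$ and $L=L_\star$. By (6), the hypotheses of Lemma A.2 hold eventually. Also $y_p\sim\ell$, so $y_p\le L$ eventually.

We have $\omega_\star\epsilon/\sqrt p=e^{-(L_\star-\ell)/2}=o(1/L_\star)$. By (7), the last term of (9) is therefore negligible. Letting $a\uparrow\sqrt{1-2\gamma}$ proves the bound. ∎

**Upper bound in Theorem 3.3.** Take $\omega=\omega_\star/2$ and $L=\min(L_\star,\frac13\log K)$. If $L\ge y_p$, then $\Lambda\le3L$, and the result follows from (6), (7) and (9).

Otherwise $\Lambda\le C\ell$, so it suffices to detect $\Delta=C(\epsilon/\sqrt p+\ell/\omega_\star)$. Let $B$ be a sufficiently large constant. We distinguish two cases.

*Case $p\ge K^{-1/4}$.* Set $j=\lceil\ell+B\rceil$, $h=2ej/\omega$ and $x_0=h+B\epsilon/\sqrt p$. Use the profile with density proportional to
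$$\operatorname{sinc}^{2j}\Big(\frac{\omega(x-x_0-h)}{2j}\Big).$$
It has bandwidth $\omega$, and $F(x_0+h)=1/2$. Since $\operatorname{sinc}\ge e^{-1/2}$ on $[-1,1]$,
$$F(x_0)\le e^{j}\int_e^\infty t^{-2j}dt\le e^{1-j}.$$
Hence $t_\alpha\le p\,(e^{1-B}+2/(\alpha B^2)+o(1))$. Lemma A.1 applies with $x=x_0+h$.

*Case $p<K^{-1/4}$.* Here a stratum-by-stratum test suffices. At most $2K$ strata contain $r$ or more patients. In each of them, estimate $\theta_A$ by the median of $\lceil16\log K\rceil$ means of disjoint, equal-sized blocks formed from its first $r$ signals. By the Chebyshev and Hoeffding inequalities, with probability at least $1-2/K$ all errors are at most
$$h=C\sqrt{v\log K/r}\le C'\ell/\omega_\star .$$
Put $x_0=h+B\epsilon/\sqrt p$. Reject if the strata whose estimates exceed $x_0+h$ contain more than $np/4$ patients.

By (3) and Markov's inequality, the level is at most $4/B^2+2/K\le\alpha$. Now suppose $\Delta\ge x_0+3h+\epsilon\sqrt{2/p}$, and define active strata as in Lemma A.1 with $x=x_0+3h$. With probability $1-o(1)$, all of them are counted and they contain at least $(1-\zeta)np/2$ patients. The test then rejects. ∎

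**Proof of Corollary 3.2.** Truncate $\hat\tau_\pm$ at the known bound. This does not increase the error, and it provides a fixed $v$. Validity follows from Theorem 3.1 with $\epsilon=\epsilon_n$.

For consistency, take $K=\lceil\sqrt n\rceil$ and nested finite partitions with $o(K)$ cells that together generate the Borel sets. Use profile (4) with
$$\omega=\min(\omega_\star/2,\epsilon^{-1/2}),\qquad L=\min\big(\log(1/\epsilon),\tfrac13\log K\big).$$
The hypotheses of Lemma A.2 hold eventually, with $L\to\infty$ and $b\to0$.

Suppose that the upper inequality in $H_0$ fails. By martingale convergence, the excess bias of the stratum containing $X^{\mathcal J}$ converges almost surely to $\mathbb E[\tau^{\rm rct}(X)-\tau_+(X)\mid X^{\mathcal J}]$. Strata with $q_A<1/K$ have total mass $o(1)$. Thus $H_1(p,\Delta)$ holds eventually for some fixed $p,\Delta>0$.

Lemma A.2 with $y=L$ gives $F(b)/t_\alpha\to\infty$. Lemma A.1 with $x=b$ and arbitrarily large $M$ shows that the power tends to one. The lower inequality is symmetric. ∎

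### A.3 Lower bounds

**Preliminary step: hiding the observational effect.** Select $K$ strata with $N_0$ covariate values in each. In both studies, let $X$ be uniform on these values. Let $\tau_A\in[-B_0,B_0]$ be arbitrary target effects.

Attach an independent uniform sign $\varsigma_x$ to each covariate value. For $x$ in stratum $A$, define the observational law by
$$\mathbb P^{\rm os}(T=1\mid x)=\tfrac12+\tfrac14\varsigma_x,\qquad Y\in\{\pm2B_0\},\qquad\mathbb E_{\mathbb P^{\rm os}}[Y\mid T,x]=\tau_A\big(T-\tfrac12-\varsigma_x\big).$$
For every choice of signs, $\tau^{\rm os}=\tau_A$ on $A$.

Averaging over one sign gives
$$\mathbb E\big[(\tfrac12+\tfrac14\varsigma)(\tfrac12-\varsigma)\big]=\mathbb E\big[(\tfrac12-\tfrac14\varsigma)(-\tfrac12-\varsigma)\big]=0 .$$
So, when the $m$ observational covariates are distinct, their treatments and outcome signs are independent fair coins under the mixture, whatever the $\tau_A$.

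Choose $N_0$ so large that a repeated value has probability $o(1)$. The trial laws below do not involve the signs. Up to $o(1)$ in total variation, the observational sample is then independent noise, and we may ignore it.

All instances below have $\hat\tau_+=0$ and $\hat\tau_-=-2\delta$. Any desired law of $W$ in a stratum is realized by drawing $W$ independently of $T$, and setting $Y=\rho W$ if $T=1$ and $Y=-(1-\rho)W$ otherwise. Then $\tau^{\rm rct}=\theta_A$ on $A$.

**Proposition A.3.** *Assume (1), and fix $a>1$ and $\kappa\in(0,1)$. There is $c_0>0$ with the following property. Suppose that*
$$0<y<L\le\big((1-\kappa)^2a^2-1-\kappa\big)\log K,\qquad e^{-y}\ge2p,\qquad Ke^{-y}\to\infty,$$
*and that either $(1+L^2)e^{-L}\le c_0e^{-L_\star}$ or $L\ge2\log K$. Then, for large $n$,*
$$\Delta^\star\ge\frac{L}{a\omega_\star}\operatorname{cyc}\Big(\frac yL\Big).$$

*Proof.* Put $\omega=a\omega_\star$ and $\Delta=u^{-1}(y)\in(0,b)$. We construct two nearly indistinguishable priors on the stratum means.

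**Step 1: an extremal inequality.** Let $\mathcal B$ consist of the functions $\varphi(z)=\int_{-\omega}^\omega e^{i\xi z}\psi(\xi)d\xi$ with $\psi\in L^1$. We claim that
$$|\varphi(\Delta)|\le e^y\max\Big\{\sup_{x\le0}|\varphi(x)|,\ e^{-L}\sup_{x\ge b}|\varphi(x)|\Big\}. \tag{10}$$
On the strip $0\le\operatorname{Re}\vartheta\le\pi$, consider the holomorphic function
$$H(\vartheta)=\varphi\Big(\frac b2(1-\cos\vartheta)\Big)\exp\Big(-\frac L\pi(\vartheta+\sin\vartheta)\Big).$$
We have $|\varphi(z)|\le\|\psi\|_1e^{\omega|\operatorname{Im}z|}$ and $\omega b/2=L/\pi$. Writing $\vartheta=t_1+it_2$, it follows that
$$|H(\vartheta)|\le\|\psi\|_1\exp\Big(\frac L\pi\sin t_1\,(|\sinh t_2|-\cosh t_2)\Big)\le\|\psi\|_1 .$$

On the line $t_1=0$, the argument of $\varphi$ lies in $(-\infty,0]$ and the exponential factor has modulus $1$. On the line $t_1=\pi$, the argument lies in $[b,\infty)$ and the factor has modulus $e^{-L}$.

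By Hadamard's three-lines theorem, a bounded holomorphic function on a strip is bounded by its supremum on the two boundary lines. Evaluating $H$ at the real $\vartheta$ with $\frac L\pi(\vartheta+\sin\vartheta)=y$ proves (10).

**Step 2: duality.** Let $E=(-\infty,0]\cup[b,\infty)$. Functions in $\mathcal B$ vanish at infinity on the real line, and $\mathcal B$ is closed under taking real and imaginary parts there. By (10), the Hahn–Banach theorem and the Riesz representation theorem on $C_0(E)$, there is a real signed measure $\mu$ on $E$ with
$$\varphi(\Delta)=\int\varphi\,d\mu\quad(\varphi\in\mathcal B),\qquad|\mu|((-\infty,0])+e^L|\mu|([b,\infty))\le e^y .$$

To localize it, let $j=\lceil\log K\rceil$ and
$$\chi(x)=\operatorname{sinc}^2\Big(\frac{\kappa\omega(x-\Delta)}4\Big)\operatorname{sinc}^{2j}\Big(\frac{\kappa\omega(x-\Delta)}{4j}\Big).$$
This function is integrable with spectrum in $[-\kappa\omega,\kappa\omega]$. It satisfies $0\le\chi\le1=\chi(\Delta)$.

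Write $\mathsf D_x$ for the unit mass at $x$, and set $\mu'=\mathsf D_\Delta-\chi\mu$. For $|\xi|\le(1-\kappa)\omega$, the function $\chi(x)e^{i\xi x}$ belongs to $\mathcal B$. Hence the Fourier transform of $\mu'$ vanishes on that interval.

In particular, the positive and negative parts $\mu'_\pm$ have the same mass $M_0$, and $M_0\le(1+e^y)/2\le e^y$. Define probability measures
$$\tilde\nu_1=e^{-y}\mu'_++(1-e^{-y}M_0)\mathsf D_0,\qquad\tilde\nu_0=e^{-y}\mu'_-+(1-e^{-y}M_0)\mathsf D_0 .$$
Since $\Delta\notin E$, we have $\tilde\nu_1(\{\Delta\})=e^{-y}$. We also have $\tilde\nu_0((0,\infty))\le e^{-L}$. Finally, $x^2\chi(x)\le2\Delta^2+32/(\kappa\omega)^2$ and $\Delta\le L/\omega$, so
$$\int x_+^2\,d\tilde\nu_0\le C(1+L^2)e^{-L}/\omega_\star^2 .$$

**Step 3: the priors.** Let $R=C_R\log K/\omega_\star$, where the constant $C_R\ge6$ is large enough that $R/2\ge\Delta+4ej/(\kappa\omega)$. By (1), $R\to0$. Outside $[-R/2,R/2]$ we have $\chi\le e^{-2j}$, so each $\tilde\nu_i$ puts mass at most $K^{-2}$ there.

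With $w=e^{-L}/\log^2K$, set
$$\nu_i=(1-w)\tilde\nu_i+w\operatorname{Unif}[-R,R],\qquad i=0,1 .$$
Then, for large $n$,
$$\nu_1(\{\Delta\})=(1-w)e^{-y},\qquad\nu_0((0,\infty))\le2e^{-L},\qquad\int x_+^2\,d\nu_0\le\frac{C(1+L^2)e^{-L}}{\omega_\star^2}. \tag{11}$$

Under prior $i$, draw the $\theta_A$ independently from $\nu_i$, and let $W\sim N(\theta_A,v-R^2)$ in stratum $A$. Using the preliminary step, choose $\tau^{\rm os}$ so that $\tau_+=\min\{(\theta_A)_+,R\}$ under prior $0$, and $\tau_+=0$ under prior $1$.

With probability at least $1-1/K$, all $|\theta_A|\le R$. On this event the second-moment bound of Assumption 2.1 holds.

Under prior $0$, the null also holds on this event once $R\le2\delta$. The squared estimation error is $K^{-1}\sum_A(\theta_A)_+^2$. There are two cases:

- If $(1+L^2)e^{-L}\le c_0e^{-L_\star}$, then (11) and Markov's inequality show that it exceeds $\epsilon^2$ with probability at most $Cc_0$.
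- If $L\ge2\log K$, then it is zero with probability at least $1-2/K$.

Under prior $1$, the estimation error is zero and $\eta_A=\theta_A$. By (11) and Chebyshev's inequality, at least $Ke^{-y}/2\ge pK$ strata have $\theta_A=\Delta$, with probability $1-o(1)$. Then $H_1(p,\Delta)$ holds.

**Step 4: controlling the distance.** By Chernoff's bound, with probability $1-o(1)$ no stratum contains more than $r_1=\lceil(1+\zeta)n/K\rceil$ trial patients. We may therefore give the test $r_1$ signals from every stratum. Their averages are sufficient. They have conditional variance $\sigma_1^2=(v-R^2)/r_1$, and $\sigma_1^2\omega_\star^2\sim\log K$.

Under prior $i$, these averages are i.i.d. with density $P_i=\nu_i*N(0,\sigma_1^2)$. The characteristic functions of $\nu_0$ and $\nu_1$ agree for $|\xi|\le(1-\kappa)\omega$. Plancherel's identity gives
$$\|P_1-P_0\|_2^2\le\frac2\pi\int_{|\xi|>(1-\kappa)\omega}e^{-\sigma_1^2\xi^2}d\xi\le\frac2{\sigma_1}e^{-(1-\kappa)^2\sigma_1^2\omega^2}.$$

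For large $n$, we have $R/2\ge2\sigma_1\sqrt{\log K}$. The uniform component then ensures $P_0\ge w/(8R)$ on $[-R,R]$. That component cancels in $P_1-P_0$. The tail bound in Step 3 and the Gaussian tail bound therefore give $\int_{|x|>R}|P_1-P_0|\le6K^{-2}$. Consequently,
$$\int\big(\sqrt{P_1}-\sqrt{P_0}\big)^2\le\frac{8R}{w}\|P_1-P_0\|_2^2+6K^{-2}\le e^LK^{-(1-\kappa)^2a^2+o(1)}+6K^{-2}=o(1/K).$$

Squared Hellinger distance is subadditive over independent coordinates. The two mixtures of data laws are thus at total variation distance $o(1)$. A test with the required level and power would give
$$1-\beta\le\alpha+Cc_0+o(1),$$
which is impossible for sufficiently small $c_0$. ∎

**Lower bound in Theorem 3.4.** Fix $a>\sqrt{1+\gamma}$, and choose $\kappa$ so small that $(1-\kappa)^2a^2-1-\kappa>\gamma$. Apply Proposition A.3 with
$$L=L_\star+3\log L_\star,\qquad y=\ell-\log2 .$$
Its conditions hold eventually, because $L\sim L_\star$, $y\sim\ell$, $\gamma<1$, and $(1+L^2)e^{-L}=o(e^{-L_\star})$. It gives
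$$\Delta^\star\ge(1-o(1))\frac{L_\star}{a\omega_\star}\operatorname{cyc}\Big(\frac\ell{L_\star}\Big).$$
Let $a\downarrow\sqrt{1+\gamma}$. ∎

**Lower bound in Theorem 3.3.** Apply Proposition A.3 with $a=4$, $\kappa=1/4$, $y=\ell/2$ and $L=2\Lambda+B$, for a large constant $B$. Since $\Lambda\le\log K$, the upper restriction on $L$ holds eventually. Also $e^{-y}=\sqrt p\ge2p$ and $Ke^{-y}\ge\sqrt K$.

If $L_\star>\log K$, then $L\ge2\log K$. Otherwise $L_\star\le\Lambda$, and
$$(1+L^2)e^{-L}\le Ce^{-L/2}\le Ce^{-B/2}e^{-L_\star}\le c_0e^{-L_\star}.$$
In both cases, the proposition and (7) give $\Delta^\star\ge c\,\ell^2/(\omega_\star\Lambda)$.

For the other term, suppose $\epsilon>0$, and let $W$ be uniform on $\{\pm\sqrt v\}$ in every stratum under both hypotheses. Under the null, take $\tau_+=0$. Under the alternative, change $\tau_+$ to $-\epsilon/\sqrt{2p}$ on $\lceil pK\rceil\le2pK$ strata. Both choices satisfy Assumption 2.1. The trial laws are identical, and the preliminary step hides the change in the observational study. Hence $\Delta^\star\ge\epsilon/\sqrt{2p}$. The larger of the two bounds is at least half their sum. ∎

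**Bounded outcomes.** In the proof of Proposition A.3, replace $W$ by $\sqrt v\operatorname{sign}(W)$. This cannot increase the distance between the mixtures. For $|\theta_A|\le R$ and large $n$, it preserves the sign of the stratum mean and multiplies its magnitude by a factor between $1/2$ and $1$. The null instances remain null, and the alternatives retain excess bias $\Delta/2$. Theorem 3.3 therefore also holds when outcomes are restricted to be bounded, as in [1].
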